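# The Price of Decomposing Approximate Linear Programs for Multiple Exercise Options

Claude

*Autonomous unpublished manuscript*

**Abstract**

Value function based least squares Monte Carlo, stagewise approximate linear programming, and its surrogate relaxations all make one backward pass, handing a linear value function approximation from each stage to the preceding one. We determine when some method of this kind keeps its worst case error within a polynomial multiple of the approximation error of its basis functions. For contracts that have finitely many operating states and can idle, the answer depends on one algebraic condition on their optimal decision rules. If the condition holds, exact least squares, combined with a projection onto the known shape of the continuation value, amplifies errors at most polynomially in the number $N$ of stages. If it fails, every such method that sees and fits $k$ stages at a time, even a randomized one, has worst case amplification exponential in $N/k$, and a relaxed linear program attains this order. A polynomial guarantee then requires fitting $\Omega(N/\log N)$ stages jointly. Standard swing and storage options satisfy the condition. A swing option with a three stage refraction period, a plant that can be mothballed and abandoned, and two linked storage facilities violate it.

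## 1 Introduction

Swing contracts, storage facilities, and flexible plants are options with multiple exercise opportunities. Under a term structure model, their valuation is a Markov decision problem (MDP) with a small endogenous state and a high dimensional exogenous state. The usual approach is to compute a value function approximation (VFA) that is a linear combination of basis functions.

Least squares Monte Carlo (LSM; Carriere 1996, Longstaff and Schwartz 2001, Tsitsiklis and Van Roy 2001) fits one stage at a time. Approximate linear programming (ALP; Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) fits all stages together, at a much higher cost. Nadarajah, Margot, and Secomandi (2012), henceforth NMS, link these approaches. They decompose ALP by stage, obtaining a method called ALPD. For nonnegative basis functions, they show that the value function version of LSM, called LSMV, is a surrogate relaxation (Glover 1968) of ALPD. LSMV is the better method in their swing and storage experiments, and they call for research on other surrogate relaxations of ALPD.

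Behind this call lies a basic question. Suppose that the basis functions can represent the true value function accurately. Does some way of fitting stage by stage find an accurate VFA, or must the stages be coupled? We answer this question in the worst case over markets, holding payoffs, and basis functions.

The answer depends on the products of the optimal decision rules of the contract. The relevant condition is that, for all such products $p$ and $u$,

$$p^2=p\ \text{ and }\ pup=p\quad\text{imply}\quad pu^2p=p .$$

When it holds, LSMV with exact projections and a shape correction amplifies the approximation error at most polynomially in $N$.

Our main result concerns the opposite case, for contracts that can idle. Consider any method that makes one backward pass, works on blocks of at most $k$ stages, and connects consecutive blocks by substituting a linear VFA into the Bellman equation. The method may use unlimited computation and randomization. We show that its worst case amplification is exponential in $N/k$, even with eight exogenous states. With $k=1$, this covers every surrogate relaxation of ALPD whose multipliers are computed from the data of the stage problems. We also give a relaxed ALP on blocks whose amplification is at most exponential in $N/k$, apart from a factor $k^2$.

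Thus, for contracts that can idle, either least squares already has a polynomial guarantee, or such a guarantee requires coupling $\Omega(N/\log N)$ stages. We also exhibit the failure of LSM in a lognormal term structure model with call and put basis functions. There, the basis is exponentially accurate, yet the greedy policy loses a fixed fraction of the option value.

Tsitsiklis and Van Roy (2001) obtain polynomial error growth for single exercise options from a Hilbert space contraction argument, on which our positive result builds. For control problems, Balata and Palczewski (2017) give bounds that grow geometrically with the horizon. Yeo (2023) proves convergence for swing options, and Aïd et al. (2014) analyze switching problems with local basis functions. The possible instability of least squares value iteration in general MDPs is classical (Gordon 1995, Tsitsiklis and Van Roy 1996). These papers study particular fitting methods.

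Lower bounds for classes of methods are known in offline policy evaluation. Wang et al. (2021) give an exponential statistical lower bound. Perdomo et al. (2022), whose work is closest to ours in spirit, characterize when linear estimators succeed for a fixed policy. In our setting the exogenous distribution is known, every endogenous state is covered, and the undecomposed problem can be solved accurately. The loss is due to decomposition alone. Soheili et al. (2026) study the computational cost of coupling stages and report that coupled methods outperform LSM on their instances. We identify the contracts for which coupling is necessary in the worst case.

We formulate the MDP in §2, the class of methods in §3, and the condition in §4. The error bounds are in §5 and the term structure example is in §6. We offer conclusions in §7. Appendix A contains the proofs.

## 2 Valuation MDP

We present the model in §2.1 and four applications in §2.2.

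### 2.1 Model

A *contract* is a triple $(\mathcal X,\mathcal R,\mathcal K)$:

- $\mathcal X$ is a set of $m$ endogenous states.
- $\mathcal R$ is a nonempty set of reward matrices. The entry $r(x,y)$ is the reward for moving from $x$ to $y$, and it is $-\infty$ if this move is infeasible. Each row has a finite entry.
- $\mathcal K\subseteq\mathbb R^{\mathcal X}$ is a closed convex set with nonempty interior. It describes the known shape of the continuation value, such as concavity. If nothing is known, $\mathcal K=\mathbb R^{\mathcal X}$.

For $v\in\mathbb R^{\mathcal X}$ we write $|v|:=\max_x|v(x)|$ and

$$(M_rv)(x):=\max_{y\in\mathcal X}\,[r(x,y)+v(y)].$$

An *instance* of the contract has stages $0,\dots,N-1$ and an exogenous Markov chain $F_0,\dots,F_{N-1}$, for example a forward curve. At stage $i$, the state $F_i$ determines a matrix $r_i\in\mathcal R$ and a vector $h_i\in\mathbb R^{\mathcal X}$ of holding payoffs. Moving from $x$ to $y$ earns $r_i(x,y)+h_i(y)$. Finite rewards are square integrable and expressed in time zero money. With $\mathbb E_i$ denoting expectation given $F_i$, the valuation MDP is

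$$V_N=0,\qquad C_i=h_i+\mathbb E_iV_{i+1},\qquad V_i=M_{r_i}C_i. \tag{1}$$

We require $C_i\in\mathcal K$ almost surely. The holding payoffs are otherwise unrestricted.

An instance also specifies, for each stage, the span $\mathcal L_i$ of finitely many square integrable basis functions of $F_i$. A VFA is an element of $\mathcal L_i^{\mathcal X}$, so each endogenous state has its own weights, as in the experiments of NMS. Let $\|U\|_q:=(\mathbb E|U|^q)^{1/q}$. The *approximation error* of the instance is

$$\varepsilon^*:=\max_i\ \min_{U\in\mathcal L_i^{\mathcal X}}\|V_i-U\|_2 .$$

### 2.2 Energy Applications

**Swing and storage options.** The state $x\in\{0,\dots,m-1\}$ is a number of rights or an inventory level. The rewards are $r(x,y)=\varrho(x-y)$, where $\varrho$ is concave on a set of consecutive integers containing zero and is $-\infty$ elsewhere. The set $\mathcal K$ consists of the concave vectors. Both applications of NMS have this form.

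**Swing option with refraction.** Rights are unlimited, but exercises must be at least three stages apart (see Carmona and Touzi 2008 on refraction periods). The state $x\in\{0,1,2\}$ is the remaining waiting time. In state 0, the holder either stays or collects a nonnegative payoff and moves to state 2. A state $x>0$ moves to $x-1$ with no reward. Here $\mathcal K=\mathbb R^3$.

**Plant with mothballing and abandonment.** In this variant of the model of Brennan and Schwartz (1985), the states are open (0), mothballed (1), and abandoned (2). Staying is free. The other feasible moves are $0\to1$, $1\to0$, and $1\to2$, and they have fixed positive costs. Holding payoffs are operating profits, and $\mathcal K=\mathbb R^3$.

**Linked storage facilities.** Two sites hold at most one unit each, so $\mathcal X=\{00,10,01,11\}$. At each stage the manager may inject or withdraw at one site, move a unit between sites, or do nothing at no cost. Each transaction has its own arbitrary real payoff. Any set $\mathcal K$ may be used.

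## 3 Decomposition Methods

Definition 3.1 describes the methods that we compare.

**Definition 3.1.** A *$k$-stage method* for a given contract and horizon fixes a partition of the stages into blocks of at most $k$ consecutive stages. It sets $\hat V_N:=0$ and processes the blocks from last to first. For the block $\{a,\dots,b\}$ it receives the *block problem*, which consists of

- the joint distribution of $F_a,\dots,F_b$ and the spaces $\mathcal L_a,\dots,\mathcal L_b$;
- the functions $r_a,\dots,r_b$ and $h_a,\dots,h_{b-1}$;
- the terminal value $\hat C_b:=h_b+\mathbb E_b\hat V_{b+1}$, as a function of $F_b$.

It returns $\hat V_i\in\mathcal L_i^{\mathcal X}$ for $i=a,\dots,b$. The output may be any measurable function of all block problems received so far and of a random seed.

A block problem is a complete MDP. The method is restricted in two ways: its VFAs are linear, and it sees the link to the next block only through $\hat C_b$.

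Let $\Pi_i$ be the least squares projection onto $\mathcal L_i$, applied separately to each endogenous state. The following are 1-stage methods.

**LSMV** returns $\hat V_i=\Pi_iM_{r_i}\hat C_i$.

**ALPD** minimizes a weighted average of $\hat V_i$ subject to $\hat V_i\ge M_{r_i}\hat C_i$.

**Surrogate relaxations of ALPD** replace these constraints by nonnegative combinations of them. The multipliers and objective weights may depend on the block problems in any way.

Penalized, weighted, and robust regressions also qualify. Sampling versions are covered if samples are drawn independently for each block, or if the sampled MDP is taken as the instance, as in §8 of NMS.

The *amplification* of a method is the smallest $\Gamma\in[0,\infty]$ such that, for every instance with $N$ stages and every $i$,

$$\|\hat V_i-V_i\|_1\le\Gamma\varepsilon^* .$$

For a randomized method, the left hand side is replaced by its root mean square over the seed. We denote by $\Gamma_k(N)$ the infimum of the amplification over all $k$-stage methods.

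## 4 A Condition on Decision Rules

A map $d:\mathcal X\to\mathcal X$ is a *decision rule* of the contract if there are $r\in\mathcal R$ and $v\in\operatorname{int}\mathcal K$ such that, for each $x$, the unique maximizer of $r(x,\cdot)+v(\cdot)$ is $d(x)$. We identify $d$ with the matrix defined by $(dv)(x):=v(d(x))$. The matrix product $dd'$ then corresponds to using $d$ first and $d'$ second.

Let $\mathcal S$ be the finite set of products of one or more decision rules. The contract *can idle* if $\mathcal S$ contains the identity matrix $I$. This is the case, for instance, if doing nothing is strictly optimal in all states for some prices.

**Definition 4.1.** A contract is *stable* if, for all $p,u\in\mathcal S$,

$$p^2=p\ \text{ and }\ pup=p\quad\Longrightarrow\quad pu^2p=p. \tag{2}$$

One can think of $p$ as a settled operating pattern and of $u$ as an episode of unusual prices. Condition (2) says that if one episode leaves no trace on the pattern, then two consecutive episodes leave none either. It is closely related to the notion of an orthodox semigroup (Hall 1969).

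Proposition 4.2 classifies the applications of §2.2.

**Proposition 4.2.** *Swing and storage options are stable. The swing option with refraction, the plant with mothballing and abandonment, and the linked storage facilities can idle and are not stable.*

## 5 Error Bound Analysis

We first bound the error for stable contracts. We then give lower and upper bounds for the other contracts and discuss their implications.

**Stable contracts.** Let $\Theta$ be the nearest point projection onto $\mathcal K$ in a Euclidean norm on $\mathbb R^{\mathcal X}$. *Shape corrected LSMV* returns

$$\hat V_i=\Pi_iM_{r_i}\Theta(\hat C_i).$$

It coincides with LSMV when $\mathcal K=\mathbb R^{\mathcal X}$.

**Theorem 5.1.** *Suppose that the contract is stable. There is a constant $c$, depending only on the contract, and for each $N$ a Euclidean norm defining $\Theta$, such that shape corrected LSMV satisfies*

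$$\|\hat V_i-V_i\|_2\le cN^{m-1/2}\varepsilon^*$$

*on every instance with $N$ stages and at every stage.*

The constant does not depend on the exogenous process, its dimension, or the basis functions. We do not claim that the exponent is sharp.

**Contracts that are not stable.** Theorem 5.2 shows that no choice of fitting method compensates for a violation of (2).

**Theorem 5.2.** *Suppose that the contract can idle and is not stable. There are constants $L,\gamma>0$, depending only on the contract, such that the following holds for all $N$ and $k$. Let $\rho:=17/16$ and $n:=\lfloor N/(2k+L)\rfloor$.*

*(a) For every deterministic $k$-stage method there is an instance on which each $V_i$ is uniformly within $\gamma\rho^{-n}/2$ of an element of $\mathcal L_i^{\mathcal X}$, whereas*

$$\max_i\|\hat V_i-V_i\|_1\ge\gamma(1-\rho^{-n})/16 .$$

*(b) Every $k$-stage method, deterministic or randomized, has amplification at least $(\rho^n-1)/8$.*

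*The instances used have eight equally likely exogenous states per stage. Their finite rewards are bounded by a constant that depends only on the contract, and each $\mathcal L_i$ contains the constant functions.*

The mechanism is simplest for least squares. An episode $u$ can occur just before or just after a given date, but never at both times. A regression at that date mixes these two scenarios with a negative weight. Errors then evolve as if the double episode had probability $-1/16$, that is, by the matrix

$$T:=p-\tfrac1{16}\,(pu^2p-p). \tag{3}$$

This matrix has spectral radius at least $17/16$ whenever $pu^2p\ne p$. The proof then uses symmetry to show that no other method can correct this growth.

Theorem 5.3 gives an upper bound of the same order. It uses a block version of the smoothed ALP of Desai et al. (2012), with a penalty similar to that of Soheili et al. (2026). For a block $\{a,\dots,b\}$ and VFAs $U=(U_a,\dots,U_b)$, define $C_j^U:=h_j+\mathbb E_jU_{j+1}$ for $j<b$ and $C_b^U:=\hat C_b$. The stage $j$ constraint violation is

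$$s_j(U):=\max_x\big[(M_{r_j}C_j^U)(x)-U_j(x)\big]^+ .$$

With $c_a:=1$ and $c_j:=1/k$ for $j>a$, *block relaxed ALP* returns a minimizer of the convex function

$$J(U):=\sum_{j=a}^bc_j\sum_x\mathbb E\,U_j(x)+4m\sum_{j=a}^b\mathbb E\,s_j(U). \tag{4}$$

This is a linear program when the exogenous states are finite in number.

**Theorem 5.3.** *For every contract, block relaxed ALP with $\lceil N/k\rceil$ blocks has amplification at most $2k^2(8m)^{\lceil N/k\rceil}$.*

Corollary 5.4 combines the three theorems.

**Corollary 5.4.** *For a contract that can idle, exactly one of the following holds.*

*(a) The contract is stable, and $\Gamma_1(N)$ is bounded by a polynomial in $N$.*

*(b) The contract is not stable, and for all $1\le k\le N$,*

$$\tfrac18\Big[(17/16)^{\lfloor N/(2k+L)\rfloor}-1\Big]\le\Gamma_k(N)\le2k^2(8m)^{\lceil N/k\rceil}.$$

*In case (b), $\Gamma_{k(N)}(N)$ is polynomially bounded if and only if $k(N)=\Omega(N/\log N)$.*

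**Implications for surrogate relaxations.** Consider a contract that can idle. If any surrogate relaxation of ALPD in the sense of §3 has subexponential amplification, then shape corrected LSMV has polynomial amplification. A search among these relaxations therefore cannot enlarge the class of contracts with a polynomial guarantee. Relaxing the undecomposed ALP can: with $k=N$, Theorem 5.3 gives amplification at most $16mN^2$ for every contract.

Theorem 8.2 in the NMS working paper states that the LSMV error is at most a discounted sum of regression errors. Its proof treats least squares projection as nonexpansive in the $\infty$-norm, which is false in general. On the instances of Theorem 5.2(a), that sum is at most $N\sqrt{8m}\,\varepsilon^*$, so the statement does not hold for their general MDP. Their rewards depend on the action rather than on the pair of states. This is no restriction, because the states can be renumbered at each stage so that the action identifies the pair.

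## 6 A Term Structure Example

The instances in Theorem 5.2 are built to defeat every method. For LSM, the same mechanism operates with standard ingredients and no holding payoffs. Consider the swing option with refraction and the exercise payoff $|K_i-F_{i,i}|$ used by NMS, where $K_i$ is a strike price and $F_{i,i}$ is the spot price. Futures prices follow the one factor model

$$dF(t,j)/F(t,j)=\sigma_j(t)\,dW(t),\qquad \sigma_j(t)\in\{0,\bar\sigma\}. \tag{5}$$

The greedy policy of a VFA chooses $y$ to maximize $r_i(x,y)+\hat C_i(y)$.

**Theorem 6.1.** *For each $\bar\sigma>0$ there are constants $c_0,c_1,c_2>0$ with the following property. For all $n\ge1$ and $\varepsilon\in(0,1/2]$ there is an instance of this option under (5), with $7n+1$ stages and initial state 0, such that:*

*(a) Each stage has at most three basis functions, namely the constant and portfolios of call and put payoffs. They approximate $V_i$ uniformly within $\varepsilon$.*

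*(b) The option value is $c_0n$.*

*(c) LSMV with exact projections overestimates this value by at least $c_1[n-c_2\ln(1/\varepsilon)]$, and its greedy policy falls short of it by at least the same amount.*

Taking $\varepsilon=e^{-n/(2c_2)}$ for large $n$ gives exponentially accurate basis functions together with a fixed relative loss. The proof also applies to the version of LSM that regresses continuation values (Tsitsiklis and Van Roy 2001).

## 7 Conclusions

For contracts that have finitely many endogenous states and can idle, condition (2) decides whether a one pass decomposition with linear VFAs can have a polynomial error guarantee at bounded block length. When it holds, shape corrected least squares has such a guarantee. When it fails, $\Omega(N/\log N)$ stages must be fitted jointly, and this many suffice.

These are worst case statements, and they do not predict the error on a calibrated instance. The lower bound does not cover methods that make several passes, hand over nonlinear VFAs, or regress realized cash flows as in Longstaff and Schwartz (2001). The best polynomial exponent for a stable contract remains to be determined.

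## A Proofs

### A.1 Proof for §4

**Proof of Proposition 4.2.** *Swing and storage.* Let $d$ be a decision rule, $y=d(x)$, and $y'=d(x+1)$. If $y'<y$, exchanging the two destinations does not decrease the sum of the two objectives, because $\varrho$ is concave. If $y'>y+1$, replacing them by $y'-1$ and $y+1$ does not decrease this sum, because $v$ is concave. Both cases contradict uniqueness. Hence $0\le d(x+1)-d(x)\le1$, and every element of $\mathcal S$ inherits this property.

An idempotent $p\in\mathcal S$ therefore sends each state to the nearest point of an interval $[x_1,x_2]$. If $x_1=x_2$, then $p$ is constant and $pu^2p=p$. Otherwise, $pup=p$ gives $u(x_1)\le x_1$ and $u(x_2)\ge x_2$. So $u$ fixes each point of the interval, $pu=p$, and $pu^2p=p$.

*The two contracts with three states.* Write a map as the list of the images of $0,1,2$. The maps $p=(0,0,2)$ and $u=(1,2,2)$ satisfy $p^2=pup=p$ and $pu^2p=(2,2,2)$, so they violate (2).

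The refraction contract has the decision rules $d_w=(0,0,1)$ and $d_e=(2,0,1)$. Direct evaluation gives $I=d_e^3$, $p=(d_wd_e)^2$, and $u=d_ed_wd_ed_wd_e^2$. For the plant, the vectors $v=0$, $(t,0,0)$, and $(0,t,2t)$, with $t$ large, yield the decision rules $I$, $p$, and $u$.

*Linked storage.* Fix $v\in\operatorname{int}\mathcal K$. If all transaction payoffs are very negative, the decision rule is $I$. If one of them is instead very positive, the rule makes that transaction whenever it is feasible and otherwise does nothing. Let $p$ be a move to site 1 followed by an injection at site 1. Let $u$ be an injection at site 1 followed by a move to site 2. Then $p$ fixes 11 and sends all other states to 10, while $u$ sends $10\to01\to11\to11$. Thus $p^2=pup=p$, but $pu^2p$ sends 10 to 11. □

### A.2 Proofs for §5

Lemma A.1 uses the classical minimal rank approach to representations of finite semigroups (see Almeida et al. 2009). We give a direct proof. Adding $I$ to $\mathcal S$ preserves (2), so we assume $I\in\mathcal S$ in this lemma.

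**Lemma A.1.** *Suppose that (2) holds. Let $W'\subsetneq W$ be $\mathcal S$-invariant subspaces of $\mathbb R^{\mathcal X}$ with no invariant subspace strictly between them. Then $Q:=W/W'$ has a Euclidean norm in which every element of $\mathcal S$ is nonexpansive.*

*Proof.* Write $s\equiv t$ when $s$ and $t$ act identically on $Q$. Let $\nu$ be the smallest rank of a matrix $s\in\mathcal S$ with $s\not\equiv0$.

*Step 1: There is an idempotent $p\not\equiv0$ of rank $\nu$.* The elements of rank at most $\nu$ are closed under multiplication by $\mathcal S$ on either side. Their actions on $Q$ span a nonzero algebra $\mathcal N$, and $\mathcal NQ=Q$ by irreducibility. Each element of a finite semigroup has an idempotent power. So, if no such $p$ existed, all these elements would act nilpotently, and the trace would vanish on $\mathcal N$. A real matrix algebra on which the trace vanishes is nilpotent, which contradicts $\mathcal NQ=Q$.

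The elements of $p\mathcal Sp$ of rank $\nu$ act invertibly on the range of $p$. They form a finite group $G$ with identity $p$. All other elements of $p\mathcal Sp$ are $\equiv0$. By irreducibility, the vectors $bv$ with $b\in\mathcal Sp$ and $v\in Q$ span $Q$.

*Step 2: If $a_1,a_2\in p\mathcal S$ and $b_1,b_2\in\mathcal Sp$ satisfy $a_1b_1=a_2b_1=a_2b_2=p$, then $a_1b_2=p$.* Set $f:=b_1a_2$ and $u:=b_2a_1$. Then $f^2=fuf=f$. Condition (2) gives

$$b_1a_2=fu^2f=b_1(a_1b_2)a_2 .$$

Multiply by $a_2$ on the left and by $b_1$ on the right.

*Step 3: If $a_1,a_2\in p\mathcal S$ and $b_1\in\mathcal Sp$ satisfy $a_1b_1=a_2b_1=p$, then $a_1\equiv a_2$.* Take any $b\in\mathcal Sp$. If $a_2b\in G$, Step 2 with $b_2:=b(a_2b)^{-1}$ gives $a_1b=a_2b$. The case $a_1b\in G$ is symmetric. Otherwise $a_1b\equiv0\equiv a_2b$. The claim follows because the vectors $bv$ span $Q$.

*Step 4: If $a_1,a_2\in p\mathcal S$ and $s\in\mathcal S$ satisfy $a_1s\equiv a_2s\not\equiv0$, then $a_1\equiv a_2$.* Choose $b\in\mathcal Sp$ with $a_1sb\not\equiv0$. The elements $g_j:=a_jsb$ belong to $G$ and satisfy $g_1\equiv g_2$. Since $(g_j^{-1}a_j)(sb)=p$ for $j=1,2$, Step 3 gives $g_1^{-1}a_1\equiv g_2^{-1}a_2$. Hence $a_1\equiv a_2$.

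*Step 5: The norm.* Let $\mathcal A$ be the set of distinct nonzero operators on $Q$ induced by $p\mathcal S$. Fix any Euclidean norm $|\cdot|_0$ on $Q$ and define

$$|v|_Q^2:=\sum_{a\in\mathcal A}|av|_0^2 .$$

The null space of this form is invariant. It is proper because $p\not\equiv0$, so it is zero. By Step 4, for fixed $s$ the nonzero operators $as$, $a\in\mathcal A$, are distinct elements of $\mathcal A$. Therefore $|sv|_Q\le|v|_Q$. □

**Proof of Theorem 5.1.** Take a maximal chain of invariant subspaces of $\mathbb R^{\mathcal X}$. It has $\ell\le m$ quotients. By Lemma A.1, in a suitable basis every decision rule is block upper triangular, with diagonal blocks of spectral norm at most 1.

Multiply the coordinates in block $j$ by $t^{j-1}$, with $t\ge1$. This divides each off-diagonal block by at least $t$. Taking $t$ to be a large constant times $N$ and rescaling, we obtain a Euclidean norm $|\cdot|_*$ and a constant $c'$ independent of $N$ such that

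$$|v|\le|v|_*\le c'N^{m-1}|v|,\qquad|dv|_*\le(1+1/N)|v|_*$$

for every decision rule $d$. We define $\Theta$ by this norm.

We claim that, for $r\in\mathcal R$ and $v,v'\in\mathcal K$,

$$|M_rv-M_rv'|_*\le(1+1/N)|v-v'|_* . \tag{6}$$

Ties in $M_r$ occur only on finitely many hyperplanes. Suppose that $v,v'\in\operatorname{int}\mathcal K$ and that $v$ lies on none of them. The segment from $v$ to $v'$ meets them at finitely many points. At its other points, the derivative of $M_r$ is a decision rule. Integration gives (6), and continuity extends it to all of $\mathcal K$.

The componentwise projection $\Pi_i$ is orthogonal for the norm $\|U\|_*:=(\mathbb E|U|_*^2)^{1/2}$. The map $\Theta$ is nonexpansive and fixes $C_i$. By the Pythagorean theorem, (6), and Jensen's inequality,

$$\begin{aligned}\|\hat V_i-V_i\|_*^2&=\|\Pi_i(M_{r_i}\Theta(\hat C_i)-M_{r_i}C_i)\|_*^2+\|\Pi_iV_i-V_i\|_*^2\\&\le(1+1/N)^2\|\hat V_{i+1}-V_{i+1}\|_*^2+(c'N^{m-1}\varepsilon^*)^2 .\end{aligned}$$

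Since $\hat V_N=V_N$ and $(1+1/N)^N<3$, the result holds with $c=3c'$. □

**Proof of Theorem 5.2.** Let $p,u\in\mathcal S$ violate (2). Fix words in the decision rules whose products are $p$, $u$, and $I$. Denote their lengths by $l_p$, $l_u$, and $l_I$, and set $L:=4l_p+2l_u+l_I$. For each decision rule $d$, fix a pair $(r_d,v_d)$ that generates it. Choose $\gamma>0$ so that, for every $d$,

$$v_d+e\in\mathcal K\quad\text{and}\quad M_{r_d}(v_d+e)=M_{r_d}v_d+de\qquad\text{whenever }|e|\le2\gamma. \tag{7}$$

*Step 1: The matrix $T$ in (3) has spectral radius at least $\rho$.* The range of the matrix $p$ can be identified with the functions on the image of the map $p$. The map $q:=pu^2p$ sends this image into itself and is not the identity on it. If it is not a bijection there, then $q$ has eigenvalue 0 on the range of $p$. Otherwise it has a cycle of some length $j\ge2$, and all $j$th roots of unity are eigenvalues. In both cases there is an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\le0$. The corresponding eigenvalue $1+(1-\lambda)/16$ of $T$ has real part at least $\rho$.

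*Step 2: A reference instance.* Let $\Omega:=\{-1,1\}\times\{1,2,3,4\}$, with elements $\omega=(\sigma,z)$. The horizon ends with $n$ consecutive *seasons*. Each season prescribes a sequence of decision rules in three parts:

1. The first part spells $ppu$ if $z=2$ and $pup$ otherwise.
2. The middle part repeats the word for $I$ the fewest times needed to reach length at least $2k$.
3. The last part spells $upp$ if $z=1$ and $pup$ otherwise.

The length of each part is independent of $z$, and a season has at most $2k+L$ stages. The stages before the first season spell a final segment of a long repetition of the word for $p$. Let $s$ be their product, with $s=I$ if there are none.

We define a Markov chain $\omega_i$ on $\Omega$. The sign $\sigma$ is drawn uniformly and never changes. The variable $z$ is drawn uniformly and independently at stage 0 and at the start of each season, and is otherwise constant. Let $d_i=d_i(z)$ be the rule prescribed at stage $i$. Set

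$$r_i:=r_{d_i},\qquad V_i^0:=M_{r_i}v_{d_i},\qquad V_N^0:=0,\qquad h_i^0:=v_{d_i}-\mathbb E_iV_{i+1}^0 .$$

None of these functions depends on $\sigma$. On functions from $\Omega$ to $\mathbb R^{\mathcal X}$, we let $\|\cdot\|_\infty$ be the largest absolute entry.

The middle part of each season contains a whole block of the method. Select one such block per season and call it *special*. Call the other blocks *ordinary*. Let $\zeta(1)=\zeta(2)=1$, $\zeta(3)=\zeta(4)=-1$, and $\xi(\omega):=\sigma\zeta(z)$. Each block receives a space $\mathcal L$, used at all its stages, and a group $G$ of permutations of $\Omega$.

- In an ordinary block, $\mathcal L$ contains all functions on $\Omega$, and $G$ consists of the identity and the change of sign of $\sigma$.
- In a special block, $\mathcal L$ is the orthogonal complement of $\xi$, and $G$ consists of all permutations that preserve $\xi$.

Let $\Pi$ be the projection onto $\mathcal L$. It is the identity in an ordinary block, and $\Pi y=y-\xi\,\mathbb E[\xi y]$ in a special block. In both cases:

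(i) $\Pi$ commutes with composition by any $g\in G$, the residual $y-\Pi y$ is $G$-invariant, and $\|\Pi y\|_\infty\le2\|y\|_\infty$.

(ii) $\mathcal L$ contains all functions that do not depend on $\sigma$.

(iii) If $w\in\mathcal L^{\mathcal X}$, the average of $w\circ g$ over $g\in G$ does not depend on $\sigma$.

For (iii) in a special block, note that the average is a function of $\xi$ that is orthogonal to $\xi$, and hence is constant.

*Step 3: A family of instances.* There is a product $s'$ of decision rules with $s's=p$, so $T^n=s'sT^n$. Since $s'$ is nonexpansive for $|\cdot|$, Step 1 gives a state $x^*$ and a vector $\eta$ with $|\eta|=1$ such that

$$(sT^n\eta)(x^*)\ge\rho^n. \tag{8}$$

Fix $0<\varepsilon\le\gamma/2$. For each block $\{a,\dots,b\}$ choose $g\in G$ and $\phi\in\mathcal L^{\mathcal X}$ with $\|\phi\|_\infty\le\gamma$. The exogenous state in this block is $F_i:=g(\omega_i)$. We continue to write random variables as functions of $\omega$, so the method sees a function $y$ as $y\circ g^{-1}$. Define

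$$\psi_b:=d_b\phi,\qquad\psi_i:=d_i\mathbb E_i\psi_{i+1}\quad(a\le i<b),\qquad\psi_N:=-\varepsilon\sigma\eta .$$

The holding payoffs are

$$h_i:=h_i^0\quad(a\le i<b),\qquad h_b:=h_b^0+\phi-\mathbb E_b\psi_{b+1}.$$

Let $\delta_i:=V_i-V_i^0-\psi_i$, so that $\|\delta_N\|_\infty=\varepsilon$. The difference $C_i-v_{d_i}$ equals $\mathbb E_i\psi_{i+1}+\mathbb E_i\delta_{i+1}$ for $i<b$ and $\phi+\mathbb E_b\delta_{b+1}$ for $i=b$. By (7) and backward induction, $C_i\in\mathcal K$, $\delta_i=d_i\mathbb E_i\delta_{i+1}$, and $\|\delta_i\|_\infty\le\varepsilon$.

Moreover, $V_i^0+\psi_i\in\mathcal L^{\mathcal X}$. In a special block this holds because $\omega_i$ is constant and the rules do not depend on $z$. Every choice of the pairs $(g,\phi)$ thus gives a valid instance with bounded finite rewards and uniform approximation error at most $\varepsilon$.

*Step 4: The error recursion.* Let $e_i:=\hat V_i-V_i^0-\psi_i$. Then $e_N=\varepsilon\sigma\eta$ and

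$$\|e_i\|_\infty\le8\|\hat V_i-V_i\|_1+\varepsilon. \tag{9}$$

Fix a block and set $y:=\mathbb E_be_{b+1}$. This function depends only on the seed and on the choices made for later blocks. The terminal value is $\hat C_b=v_{d_b}+\phi+y$. The function $v_{d_b}$ and all other data of the block problem are $G$-invariant. Hence this problem depends on $(g,\phi)$ only through

$$\tilde C:=(\phi+y)\circ g^{-1}=(\phi+\Pi y)\circ g^{-1}+(y-\Pi y). \tag{10}$$

Let $\tilde V$ be the function of $F_a$ that the method returns for stage $a$, so $\hat V_a=\tilde V\circ g$. The operator $R:=d_a\mathbb E_a\cdots d_{b-1}\mathbb E_{b-1}d_b$ preserves $\mathcal L^{\mathcal X}$ and commutes with composition by $g$. Since $\psi_a=R\phi$ and $\phi=(\Pi\tilde C)\circ g-\Pi y$, we obtain

$$e_a=R\,\Pi\,\mathbb E_be_{b+1}+w\circ g,\qquad w:=\tilde V-V_a^0-R\,\Pi\tilde C\in\mathcal L^{\mathcal X}. \tag{11}$$

Given the seed and the choices for later blocks, $w$ is determined by $\tilde C$.

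Define linear functionals at the block boundaries by

$$\Lambda_0(e):=\mathbb E[\sigma e(x^*)],\qquad\Lambda_{b+1}(e):=\Lambda_a(R\,\Pi\,\mathbb E_be).$$

They do not depend on the pairs $(g,\phi)$. They vanish on functions that do not depend on $\sigma$, because $d_i$, $\mathbb E_i$, and $\Pi$ preserve this class of functions. By (11) and (iii),

$$\Delta:=\Lambda_a(e_a)-\Lambda_{b+1}(e_{b+1})=\Lambda_a(w\circ g),\qquad\sum_{g'\in G}\Lambda_a(w\circ g')=0. \tag{12}$$

We now evaluate $\Lambda_N(e_N)$. The first and last parts of a season have the products

$$A(z)=p+\mathbf 1\{z=2\}(pu-p),\qquad B(z)=p+\mathbf 1\{z=1\}(up-p).$$

They satisfy $A(z)B(z)=p$ for every $z$. The rules of the middle part commute with $\Pi$ and have product $I$. So the linear part of (11), taken over one season, sends the function $\sigma v$, with $v\in\mathbb R^{\mathcal X}$, to

$$\sigma A(z)\big[B(z)-\zeta(z)\,\mathbb E(\zeta B)\big]v .$$

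The preceding expectation averages over $z$ and gives

$$\sigma\big[p-\mathbb E(\zeta A)\,\mathbb E(\zeta B)\big]v=\sigma\big[p-\tfrac1{16}(pu-p)(up-p)\big]v=\sigma Tv .$$

Therefore, by (8),

$$\Lambda_N(e_N)=\varepsilon\,(sT^n\eta)(x^*)\ge\rho^n\varepsilon. \tag{13}$$

*Step 5: Deterministic methods.* Let $\varepsilon:=\gamma\rho^{-n}/2$. We choose the pairs $(g,\phi)$ from the last block to the first.

If $\|e_{b+1}\|_\infty\le\gamma/2$, take $\phi:=-\Pi y$, which is admissible by (i). By (10), $\tilde C$ does not depend on $g$, and so neither does $w$. By (12), we can choose $g$ with $\Delta\ge0$.

If instead $\|e_{b+1}\|_\infty>\gamma/2$, then $b+1<N$, and we complete the instance arbitrarily. If this never happens, then (13) gives

$$\|e_0\|_\infty\ge\Lambda_0(e_0)\ge\Lambda_N(e_N)\ge\gamma/2 .$$

In either case $\|e_i\|_\infty\ge\gamma/2$ for some $i<N$. Part (a) follows from (9).

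*Step 6: Randomized methods.* We use the standard device of averaging over a random instance (Yao 1977). Suppose that the method has finite amplification $\Gamma$. For each block, draw $g$ uniformly from $G$ and $\phi$ uniformly from the $\|\cdot\|_\infty$-ball of radius $\gamma$ in $\mathcal L^{\mathcal X}$. All draws are independent of each other and of the seed. Let $\mathbf E$ and $\mathbf P$ refer to these draws and the seed. By (9),

$$(\mathbf E\|e_i\|_\infty^2)^{1/2}\le(8\Gamma+1)\varepsilon .$$

We let $\varepsilon\to0$ with everything else fixed. In each block, $\Delta$ then has root mean square $O(\varepsilon)$.

Condition on the seed and the draws for later blocks, which fixes $y$. Given $g$, the function $\Pi\tilde C$ is uniform on the ball of radius $\gamma$ centered at $(\Pi y)\circ g^{-1}$. For every $g$, this ball contains the set

$$\mathcal B:=\{f\in\mathcal L^{\mathcal X}:\|f\|_\infty\le\gamma-\|\Pi y\|_\infty\}.$$

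Consequently, on the event $\mathcal G:=\{\Pi\tilde C\in\mathcal B\}$, the permutation $g$ is still uniform given $\tilde C$. By (12), $\mathbf E[\Delta\mathbf 1_{\mathcal G}]=0$.

The space $\mathcal L^{\mathcal X}$ has dimension at most $8m$, so comparing volumes gives

$$\mathbf P(\mathcal G^c)\le8m\,\mathbf E\|\Pi y\|_\infty/\gamma=O(\varepsilon).$$

The Cauchy–Schwarz inequality yields $|\mathbf E\Delta|=O(\varepsilon^{3/2})$. Summing over the blocks and using (13),

$$(8\Gamma+1)\varepsilon\ge\mathbf E\Lambda_0(e_0)\ge\rho^n\varepsilon-O(\varepsilon^{3/2}).$$

Dividing by $\varepsilon$ and passing to the limit proves part (b). □

**Proof of Theorem 5.3.** Fix a block and let $D:=\|\hat V_{b+1}-V_{b+1}\|_1$, so that $\|\hat C_b-C_b\|_1\le D$. For any $U$, define $t_j:=\mathbb E\max_x[V_j(x)-U_j(x)]^+$. The operator $M_r$ is monotone and commutes with adding constants. Hence $t_b\le\mathbb Es_b(U)+D$, and $t_j\le\mathbb Es_j(U)+t_{j+1}$ for $j<b$.

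Let $J_0:=\sum_jc_j\sum_x\mathbb EV_j(x)$. Using $|t|=t+2(-t)^+$ and $\sum_jc_j\le2$, we get

$$\sum_jc_j\|U_j-V_j\|_1\le J(U)-J_0+4mD. \tag{14}$$

In particular, $J$ is coercive and has a minimizer.

Choose VFAs $\bar U_j$ with $\|\bar U_j-V_j\|_1\le\varepsilon^*$. Then $\mathbb Es_j(\bar U)\le2\varepsilon^*$ for $j<b$, and $\mathbb Es_b(\bar U)\le\varepsilon^*+D$. Therefore

$$J(\bar U)-J_0\le2m\varepsilon^*+4m\big[(2k-1)\varepsilon^*+D\big]\le8mk\varepsilon^*+4mD .$$

By (14), the minimizer satisfies

$$\sum_jc_j\|\hat V_j-V_j\|_1\le8m(k\varepsilon^*+D).$$

Since $c_a=1$, the right hand side bounds the value of $D$ for the preceding block. By induction, it is at most $2k(8m)^l\varepsilon^*$ in the $l$th block processed. The result follows because $c_j\ge1/k$. □

**Proof of Corollary 5.4.** The bounds restate Theorems 5.1–5.3. The lower bound in (b) is polynomially bounded only if $N/(2k+L)=O(\log N)$, which means $k=\Omega(N/\log N)$. For such $k$, the upper bound is polynomial. □

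### A.3 Proof for §6

**Proof of Theorem 6.1.** *The instance.* Stage 0 is followed by $n$ weeks, each with days $1,\dots,7$. All initial futures prices equal 1. The futures that mature on days 1 and 2 of a week have loading $\bar\sigma$ during the period that ends on day 1 of that week. All other loadings are zero. The spot prices on days 1 and 2 thus equal a common lognormal variable $S$, which is revealed on day 1 and is independent across weeks. All other spot prices equal 1.

Define

$$Z_2:=|S-1|,\quad f:=(Z_2-\tfrac12)^+,\quad\mu:=\mathbb Ef,\quad\kappa:=\mathbb Ef^2/\mu,\quad\bar K:=2+\kappa,\quad Z_1:=|S-(2\bar K-1)| .$$

We have $\kappa>\mu>0$ and

$$\max\{Z_1,Z_2\}=|S-\bar K|+\bar K-1>\tfrac12 .$$

Moreover, $Z_2>Z_1$ exactly when $S>\bar K$. Let $\bar Z:=\mathbb E\max\{Z_1,Z_2\}$.

Choose the strikes so that the payoffs on days 1 to 7 are $Z_1,Z_2,1,0,1,0,\bar Z$. In the last week, replace the day 7 payoff by $\frac12-\varepsilon$. The payoff at stage 0 is zero. The basis is $\{1,f,|S-\bar K|\}$ on day 1, $\{1,f\}$ on day 2, and $\{1\}$ otherwise.

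*The weekly recursion.* The following calculation applies both to (1) and to LSMV. Let $(v_0,v_1,v_2)$ be the expected values of the three states on day 1 of the next week, all equal to zero after the last week. Let $Z_7$ be the day 7 payoff and $t:=(Z_7+v_2-v_0)^+$. Suppose that $v_1\le v_0$ and $t\le\frac12$, as is true in the last week.

The value of state 0 is then $v_0+t$ on days 7 and 6, $v_0+1$ on days 5 and 4, and $v_0+1+t$ on day 3. On day 2 it is $v_0+1+H$. In the exact recursion, $H=\max\{Z_2,t\}$. In LSMV, $H$ is the projection $H_t$ of this function onto the span of 1 and $f$. The day 1 regression preserves means. Hence the expected day 1 values, and the value of $t$ in the preceding week, are

$$(v_0',v_1',v_2')=(v_0+1)(1,1,1)+\big(\mathbb E\max\{Z_1,H\},\ \mathbb EH,\ t\big),\qquad t'=\big(t+\bar Z-\mathbb E\max\{Z_1,H\}\big)^+. \tag{15}$$

Clearly $v_1'\le v_0'$. We show below that $\mathbb E\max\{Z_1,H\}\ge\bar Z$ in both recursions. So $t'\le t$ and the induction continues. It also follows that $v_2'<v_0'$, so waiting is chosen at stage 0.

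*The exact solution.* Here $\mathbb E\max\{Z_1,H\}=\bar Z$. Thus $t=\frac12-\varepsilon$ in every week, and the option value is $(1+\bar Z)n$. Up to constants, the only nonconstant value functions are $\max\{Z_1,Z_2\}$ and $\max\{Z_2,\frac12-\varepsilon\}$. The first occurs on day 1 and lies in the span of that day's basis. The second is uniformly within $\varepsilon$ of $\frac12+f$. This proves (a) and (b).

*The LSMV solution.* The function $\chi_t:=\frac12+f-\max\{Z_2,t\}$ is nonnegative and vanishes where $f>0$. Its projection is $\theta(t)(\kappa-f)$, with $\theta(t):=\mathbb E\chi_t/(\kappa-\mu)$, because these two functions have the same inner products with 1 and with $f$. Therefore

$$H_t=\tfrac12+f+\theta(t)(f-\kappa).$$

The function $\theta$ is concave, with $\theta(\frac12)=0$ and $\theta(0)>0$. Hence $\theta(t)\ge(1-2t)\theta(0)$ on $[0,\frac12]$.

On the event $\{S>\bar K\}$ we have $\frac12+f=Z_2$ and $f-\kappa>\frac12$. Bounding the maximum below by $H_t$ on this event and by $Z_1$ elsewhere gives

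$$\mathbb E\max\{Z_1,H_t\}\ge\bar Z+\alpha(\tfrac12-t),\qquad\alpha:=\theta(0)\,\mathbb P(S>\bar K)>0. \tag{16}$$

By (15),

$$\tfrac12-t'\ge\min\big\{\tfrac12,\ (1+\alpha)(\tfrac12-t)\big\}.$$

Since $\frac12-t=\varepsilon$ in the last week, $t=0$ in all but the last $n_0:=\lceil\ln(1/(2\varepsilon))/\ln(1+\alpha)\rceil$ weeks. We have $n_0\le c_2\ln(1/\varepsilon)$ for a suitable $c_2$. By (15) and (16), LSMV overestimates the option value by at least $(n-n_0)\alpha/2$.

*The greedy policy.* Consider a week with $t=0$ that starts in state 0. Almost surely, the greedy policy exercises on day 1 or day 2, exercises again on day 5, and starts the next week in state 0. So each of the first $n-n_0$ weeks starts in state 0.

At $S=\bar K$ we have $H_0>Z_1=Z_2$. By continuity, $H_0>Z_1>Z_2>\frac12$ on an interval of prices just below $\bar K$. For these prices the greedy policy waits on day 1, and its regret with respect to the exact continuation values is $Z_1-Z_2>0$. Let $\beta>0$ be the expectation of this regret over that interval.

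The loss of a policy is the expected sum of its one stage regrets, all of which are nonnegative. The loss is therefore at least $(n-n_0)\beta$. Part (c) holds with $c_1:=\min\{\alpha/2,\beta\}$.

Finally, regressing continuation values on $\{1,f\}$ on day 1 and on $\{1\}$ otherwise produces the same recursion (15) and the same policy. □
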